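# Rapid Mixing of Leaf Moves on Labeled Trees via Three Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Bezáková proposed a Markov chain on connected chordal graphs of bounded treewidth, and stated as their main result that it mixes rapidly on trees. We give a short, complete proof of this result: on labeled trees with $n$ vertices, the mixing time is $O(n^7\log^3 n)$. The proof stores a random tree in three stacks and runs radix sort. We also give a brief proof that both of their chains are ergodic, with a uniform limit when proposals are drawn uniformly. Their argument for trees relies on an $O(kn\log n)$ bound for the chain restricted to trees with exactly $k$ leaves. We do not recover that bound, because it is false: for $k=n-2$ the restricted chain needs exponential time.

## Introduction

A natural way to randomize a chordal graph is to repeatedly detach a simplicial vertex and attach it to a random clique. Sun and Bezáková (2020) introduced this chain to sample connected chordal graphs of bounded treewidth. At treewidth one it moves a leaf of a labeled tree. Polynomial-time exact samplers for chordal graphs are now known (Hébert-Johnson, Lokshtanov, and Vigoda 2023), but they use dynamic programming and do not bound the mixing time of the chain.

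To show rapid mixing on trees, Sun and Bezáková split the state space by the number $k$ of leaves. Their Lemma 2, supported by a path coupling sketch, asserts that the chain restricted to one part mixes in $O(kn\log n)$ steps for $3\le k\le n-2$. We show that this fails at both ends of the range. We prove the rapid mixing theorem directly for the unrestricted chain, with a polynomial of higher degree. Our argument needs no decomposition of the state space and no case analysis of coupled moves. Its outside ingredients are Cayley's formula, Stirling's bound, and the standard relation between spectral gap and mixing time. We know of no earlier complete proof.

The closest earlier work concerns Dyck paths and plane trees. Bravyi et al. (2012) and Caraceni and Stauffer (2020) build canonical paths that shrink one random object while growing another, and we borrow this idea. It requires growing a uniform tree one leaf at a time. Luczak and Winkler (2004) did this for $d$-ary trees. Lyons, Peled, and Schramm (2008) deduced the case we need by letting $d\to\infty$, and Fleurat (2024) proved a generalization. We reprove that case directly by the recursive scheme of Luczak and Winkler, which here reduces to two one-line inequalities.

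Our trees also have labels, which must be mixed along with the shape. We do both at once by sorting with three stacks. Féray and Teyssier (2026) recently found the order of the mixing time for a different chain, which moves leaves in binary trees whose internal vertices are unlabeled. We do not use their method.

## Brief Preliminaries

The states of our chains are graphs on $[n]=\{1,\dots,n\}$, where $n\ge3$. A graph is *chordal* if it has no induced cycle of length at least four. Its treewidth is then its largest clique size minus one. A vertex is *simplicial* if its neighborhood is a clique. Every chordal graph with at least two vertices has at least two simplicial vertices (Dirac 1961). A connected chordal graph stays connected and chordal when we delete a simplicial vertex or join a new vertex to a nonempty clique.

Let $P$ be a symmetric chain on $\Omega$, and let $\pi$ be the uniform distribution. The mixing time $t_{\rm mix}(\varepsilon)$ is the number of steps needed, from the worst start, to come within total variation distance $\varepsilon$ of $\pi$. By default $\varepsilon=1/4$. Put
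$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)\,(f(x)-f(y))^2 .$$
We use two textbook facts (Levin and Peres 2017, Chapters 7, 12, and 13), the second only for the counterexample.

**(A)** If $P$ has no negative eigenvalues and $\operatorname{Var}_\pi f\le C\,\mathcal E(f)$ for all $f:\Omega\to\mathbb R$, then $t_{\rm mix}(\varepsilon)\le\lceil C\ln(|\Omega|/\varepsilon)\rceil$.

**(B)** If $0<\pi(S)\le1/2$, and one step from a uniform state of $S$ leaves $S$ with probability at most $\Phi$, then $t_{\rm mix}\ge1/(4\Phi)$.

By Cayley's formula there are $m^{m-1}$ rooted trees on $[m]$. Let $\mu_m$ be the law of the *shape* (rooted isomorphism class) of a uniform one. Labeling a sample from $\mu_m$ uniformly at random gives back a uniform rooted labeled tree. The same holds when the label of the root is prescribed.

Set $w_0=1$ and $w_m=m^{m-1}/m!$ for $m\ge1$. Since $(1+1/m)^m$ increases to $e$, the ratio
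$$\rho_m=\frac{w_{m+1}}{w_m}=\frac{m}{m+1}\Bigl(1+\frac1m\Bigr)^{m}\qquad(m\ge1)$$
is increasing and less than $e$. Finally, let $g(m)=e^m/w_m$. Then $g(0)=1$, and Stirling's bound $m!\le e\,m^{m+1/2}e^{-m}$ gives $g(m)\le e\,m^{3/2}$ for $m\ge1$.

## Results

Sun and Bezáková consider two chains. The *edge chain* runs on all connected chordal graphs. It draws a uniform pair of vertices and toggles that edge, provided the result is connected and chordal. The *vertex chain* runs on connected chordal graphs of treewidth at most $r$, where $r\ge1$.

**Algorithm 1** A step of the vertex chain

```
Draw a vertex u uniformly from [n].
Draw W uniformly from the nonempty subsets of [n] \ {u} of size at most r.
if u is simplicial and W is a clique then
    Make W the neighborhood of u.
```

The original description draws an $r$-set and then a random nonempty subset of it. We have specified the law of $W$ because symmetry depends on it. If both of those draws were uniform, then for $n=4$ and $r=2$ a given singleton would have probability $2/9$ and a given pair $1/9$. For $r=1$ the two descriptions coincide.

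**Proposition 1.** *The edge chain and the vertex chain of Algorithm 1 are symmetric, irreducible, and aperiodic. Hence each converges to the uniform distribution on its state space.*

*Proof.* In both chains, every move is undone by a move of the same probability.

We show that every state $G$ leads to the star centered at $n$. Start with $H=G$. While $H$ has more than one vertex, choose a simplicial vertex $u\ne n$ of $H$, make $n$ its only neighbor in the current graph, and delete $u$ from $H$. The vertices handled earlier are adjacent only to $n$. So $u$ is simplicial in the current graph, and this is a move of the vertex chain.

The edge chain can imitate the move. It deletes all but one edge at $u$, and then slides that edge along a path in $H-u$ to $n$, each time adding the next edge before deleting the previous one. The neighborhood of $u$ is always a nonempty clique, so every step is legal.

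Finally, both chains stay put at the star with positive probability. □

For the rest of the paper $r=1$. Thus $\pi$ is uniform on the $n^{n-2}$ trees on $[n]$. We write $T\sim T'$ if the two trees differ by moving one leaf, in which case $P(T,T')\ge1/n^2$. Our goal is a short random path between two independent trees that visits no tree too often. We begin with the known growth property.

**Lemma 1.** *For every $N\ge1$ there is a random sequence of trees $R_1\subset\dots\subset R_N$ with a common root, each obtained from the previous one by adding a leaf, such that the shape of $R_m$ has law $\mu_m$.*

*Proof.* Take a uniform rooted tree on $[m]$, $m\ge2$, and mark a uniform non-root vertex. Delete the first edge on the path from the root to the mark. This is a bijection onto the ordered pairs of rooted trees that partition $[m]$ and have a mark in the second tree. The two trees therefore have sizes $a$ and $b=m-a$ with probability
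$$q(a,b)=\binom ma\frac{a^{a-1}\,b^{b-1}\,b}{(m-1)\,m^{m-1}}=\frac{b\,w_aw_b}{(m-1)\,w_m}.$$
Given these sizes, their shapes are independent with laws $\mu_a$ and $\mu_b$.

The function $q$ is nonincreasing in each argument. Indeed, since $a,b\le m-1$,
$$\frac{q(a+1,b)}{q(a,b)}=\frac{m-1}{m}\cdot\frac{\rho_a}{\rho_m}\le1,\qquad
\frac{q(a,b+1)}{q(a,b)}=\frac{m-1}{m}\cdot\frac{(1+1/b)^b}{\rho_m}\le\frac{\rho_{m-1}}{\rho_m}\le1 .$$
Let $F_m(j)=\sum_{a=1}^{j}q(a,m-a)$ for $1\le j\le m-1$. Summing $q(a,b+1)\le q(a,b)$ over $a\le j$, and $q(a+1,b)\le q(a,b)$ over $a>j$, gives
$$F_{m+1}(j)\le F_m(j)\le F_{m+1}(j+1).\tag{1}$$
Draw a single uniform $U\in(0,1)$, and set $A_m=\min\{j:F_m(j)\ge U\}$ and $B_m=m-A_m$. Then $(A_m,B_m)$ has the law of the two sizes above. By (1), $A_m\le A_{m+1}\le A_m+1$. So when $m$ increases by one, one of $A_m,B_m$ increases by one and the other is unchanged.

Now use induction on $N$, the case $N=1$ being trivial. Take two sequences $R'$ and $R''$ of length $N-1$, independent of each other and of $U$. Let $R_1=R'_1$. For $2\le m\le N$, form $R_m$ by making the root of $R''_{B_m}$ a child of the root of $R'_{A_m}$. Each step adds one leaf, and the shape of $R_m$ has law $\mu_m$ by the first paragraph. □

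Let $h=2\lceil\log_2n\rceil+1$ and $L=h(n-1)$.

**Lemma 2.** *There is a random sequence $X_0,\dots,X_L$ of trees on $[n]$, in which consecutive trees are equal or differ by moving one leaf, such that*

1. *$X_0$ has law $\pi$ and is independent of $X_L$, and*
2. *$\sum_{t=0}^{L-1}\Pr[X_t=T]\le e^2hn^3\,\pi(T)$ for every tree $T$.*

*Proof.* We keep the vertices in a main stack and two side stacks. Vertex $n$ always stays at the bottom of the main stack. Give each stack its own independent copy of the sequence $R_1\subset\dots\subset R_n$ from Lemma 1. A stack of height $m$ represents its tree $R_m$, with the $i$th entry from the bottom labeling the $i$th vertex added. Joining the root of each nonempty side stack to $n$ gives a tree on $[n]$. A top entry other than $n$ is a leaf of this tree, and transferring it to another stack reattaches that leaf.

*The path.* Let $\sigma$ and $\tau$ be uniform orderings of $[n-1]$, independent of each other and of the three sequences. Start with all vertices in the main stack, in the order $\sigma$ above $n$. The *key* of a vertex is its position in $\tau$, written in binary. We sort by the classical radix sort. For each of the $\lceil\log_2n\rceil$ bits, least significant first, perform two phases:

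- Transfer the $n-1$ vertices, one at a time, to side stack 0 or side stack 1 according to that bit.
- Transfer all of side stack 0 back to the main stack, and then all of side stack 1.

These two phases preserve the relative order of vertices with the same bit. So after the last bit the main stack is in the order $\tau$. In one final phase, transfer the $n-1$ vertices to side stack 0. There are $h$ phases in all. Let $X_t$ be the tree after $t$ transfers.

The tree $X_0$ is uniform, and it depends only on $\sigma$ and the sequence of the main stack. The tree $X_L$ depends only on $\tau$ and the sequence of side stack 0. This proves the first claim.

*The count.* Condition on the initial list of keys, read from the bottom up. This list determines the source and destination of every transfer. It is independent of $\sigma$, because $\tau$ is uniform. So at time $t$ the main and side stacks have fixed heights $a,b,c$, and their entries other than $n$ are a fixed rearrangement of the uniform ordering $\sigma$. By Lemma 1, the triple of labeled trees they represent is uniform among
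$$\frac{(n-1)!}{(a-1)!\,b!\,c!}\;a^{a-2}\,b^{b-1}c^{c-1}=(n-1)!\,w_aw_bw_c$$
possibilities, where an empty stack contributes a factor of 1. We have $1/\pi(T)=(n-1)!\,w_n$, and $w_n\le e^{b+c}w_a$ because each $\rho_m<e$. Hence each triple with these sizes has probability
$$\frac{w_n}{w_aw_bw_c}\,\pi(T)\le g(b)\,g(c)\,\pi(T).\tag{2}$$

Fix $T$, and let $m_1,\dots,m_d$ be the sizes of the components of $T-n$. A triple that produces $T$ is determined by assigning to each side stack either nothing or one of these components. Within a phase the height of the main stack is strictly monotone, so there is at most one time at which a given triple can occur. By (2), the $n-1$ times at which the transfers of one phase begin contribute at most
$$\Bigl(1+\sum_{i=1}^d g(m_i)\Bigr)^2\pi(T)\le\bigl(1+e(n-1)^{3/2}\bigr)^2\pi(T)\le e^2n^3\,\pi(T)$$
to the sum in the second claim. Adding the $h$ phases and averaging over the list of keys completes the proof. □

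The theorem now follows by the usual Cauchy–Schwarz argument for random paths (see Sinclair 1992).

**Theorem 1.** *On labeled trees with $n\ge3$ vertices, the vertex chain with $r=1$ satisfies*
$$t_{\rm mix}(\varepsilon)\le\bigl\lceil15\,h^2n^6\,\bigl(n\ln n+\ln(1/\varepsilon)\bigr)\bigr\rceil$$
*for $0<\varepsilon<1$. In particular, its mixing time is $O(n^7\log^3n)$.*

*Proof.* Let $f$ be a real function on trees. We have $\operatorname{Var}_\pi f\le\mathbb E(f(X_0)-z)^2$ for every constant $z$, and $X_L$ is independent of $X_0$. Together with Cauchy–Schwarz and Lemma 2, this gives
$$\begin{aligned}
\operatorname{Var}_\pi f&\le\mathbb E\bigl(f(X_0)-f(X_L)\bigr)^2
\le L\sum_{t=0}^{L-1}\mathbb E\bigl(f(X_t)-f(X_{t+1})\bigr)^2\\
&\le L\,e^2hn^3\sum_T\pi(T)\sum_{T'\sim T}\bigl(f(T)-f(T')\bigr)^2\\
&\le L\,e^2hn^3\cdot2n^2\,\mathcal E(f)\le15\,h^2n^6\,\mathcal E(f).
\end{aligned}$$
Given the vertex $u$, a step of the chain resamples the neighbor of $u$ uniformly if $u$ is a leaf, and otherwise does nothing. The matrix of this operation is symmetric and idempotent. Since $P$ is an average of such matrices, it has no negative eigenvalues. Now apply (A) with $|\Omega|\le n^n$. □

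We close by showing that the restricted bound of Sun and Bezáková cannot hold. Let $\Omega_n^k$ be the set of trees on $[n]$ with exactly $k$ leaves. The *restricted chain* rejects every move that leaves $\Omega_n^k$.

**Proposition 2.** *As $n\to\infty$, the restricted chain has mixing time $\Omega(2^n/n)$ for $k=n-2$, and $\Omega(n^3)$ for $k=3$.*

*Proof.* A tree with $n-2$ leaves consists of two adjacent internal vertices, each carrying at least one leaf. Let $S$ be the set of such trees whose internal vertices are 1 and 2. It has $2^{n-2}-2$ elements, which is a fraction $1/\binom n2$ of $\Omega_n^{n-2}$. A move out of $S$ must turn 1 or 2 into a leaf, so that vertex must carry exactly one leaf beforehand. At most $2(n-2)$ trees in $S$ have such a vertex. By (B),
$$t_{\rm mix}\ge\frac{2^{n-2}-2}{8(n-2)}.$$

A tree with three leaves consists of three paths that meet at a center. Start with all three of length at least $\ell=\lfloor(n-1)/3\rfloor$. While all have length at least two, the only permitted changes are the six moves that attach one leaf to another, each of probability $1/(n(n-1))$. At least $\ell-1$ of these must occur before the center can change. By Markov's inequality, the center changes within $t$ steps with probability at most $6t/(n(n-1)(\ell-1))$. Under the uniform distribution on $\Omega_n^3$, a given vertex is the center with probability $1/n$. Hence mixing requires $\Omega(n^3)$ steps. □

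## References

Bravyi, S.; Caha, L.; Movassagh, R.; Nagaj, D.; and Shor, P. W. 2012. Criticality without frustration for quantum spin-1 chains. *Physical Review Letters* 109:207202.

Caraceni, A., and Stauffer, A. 2020. Polynomial mixing time of edge flips on quadrangulations. *Probability Theory and Related Fields* 176:35–76.

Dirac, G. A. 1961. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25:71–76.

Féray, V., and Teyssier, L. 2026. The Aldous chain on cladograms mixes in order $n^2$ steps. arXiv:2609.16955.

Fleurat, W. 2024. Growing conditioned BGW trees with log-concave offspring distributions. arXiv:2411.03065.

Hébert-Johnson, Ú.; Lokshtanov, D.; and Vigoda, E. 2023. Counting and sampling labeled chordal graphs in polynomial time. arXiv:2308.09703.

Levin, D. A., and Peres, Y. 2017. *Markov Chains and Mixing Times*. American Mathematical Society, 2nd edition.

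Luczak, M., and Winkler, P. 2004. Building uniformly random subtrees. *Random Structures & Algorithms* 24(4):420–443.

Lyons, R.; Peled, R.; and Schramm, O. 2008. Growth of the number of spanning trees of the Erdős–Rényi giant component. *Combinatorics, Probability and Computing* 17(5):711–726.

Sinclair, A. 1992. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* 1(4):351–370.

Sun, W., and Bezáková, I. 2020. Sampling random chordal graphs by MCMC (student abstract). In *Proceedings of the AAAI Conference on Artificial Intelligence*, volume 34(10). doi:10.1609/aaai.v34i10.7237.
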